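\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\textbf{On C.R.~Rao's theorems beyond locally compact groups:}}

\centerline{\textbf{Gaussian factors and finite cotype}}

\bigskip

\makebox[10mm]{ }\parbox{115mm}{\small Consider two linear forms in four independent random variables with values in a real separable Banach space $X$. Suppose that the characteristic functions do not vanish and that the four pairs of real coefficients are pairwise nonproportional. For $X=\R$, C.R.~Rao showed that the joint distribution of the forms fixes the distribution of each variable up to a Gaussian factor. We prove that this holds in $X$, with Gaussian factors allowed on both sides, if and only if $X$ has finite cotype. Thus it is true in $L^p[0,1]$, $1\le p<\infty$, and false in $c_0$ and $C[0,1]$. No moments and no approximation property are assumed. We also prove Rao's theorem for three variables on every Polish Abelian group, when the differences of the coefficients are automorphisms and the distributions are not zero divisors for convolution.}

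\bigskip
\bigskip

\centerline{\bf 1. Introduction}

\bigskip

Let $\xi_1,\dots,\xi_n$ be independent real random variables whose characteristic functions have no zeros. Put $L_1=\sum a_j\xi_j$ and $L_2=\sum b_j\xi_j$, where $a_ib_j\ne a_jb_i$ for $i\ne j$. The next two results are due to C.R.~Rao \cite{Rao}.

\medskip

{\bf Theorem A}. {\it For $n=3$, the distribution of every $\xi_j$ can be recovered from that of $(L_1,L_2)$ up to a shift.}

\medskip

{\bf Theorem B}. {\it For $n=4$, it can be recovered up to a Gaussian convolution factor.}

\medskip

Theorem A grew out of a result of I.~Kotlarski \cite{K}, which also holds in Hilbert spaces \cite{KH} and on locally compact Abelian groups \cite{PR}. G.M.~Feldman \cite{F} proved Theorem A on second countable locally compact Abelian groups and Theorem B on solenoids, with endomorphisms as coefficients. He also found that, already in $\R^2$, neither of two competing distributions $\mu_j$, $\nu_j$ in Theorem B need be a Gaussian convolution of the other. So in dimension greater than one the conclusion to ask for is
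\begin{equation}\label{main}
\mu_j*\gamma_j=\nu_j*\gamma_j', \quad \mbox{where $\gamma_j$, $\gamma_j'$ are Gaussian distributions.}
\end{equation}
On the line this is equivalent to Rao's conclusion. A recent account of identification by linear forms in finite dimensions is given in \cite{Fo}.

We study these theorems without local compactness. The main result, Theorem \ref{th1}, describes all real separable Banach spaces in which Theorem B holds in the form (\ref{main}): they are exactly the spaces of finite cotype. Theorem A meets no such obstruction. Theorem \ref{th2} establishes it on any Polish Abelian group, even one without nontrivial continuous characters, when the differences of the coefficients are automorphisms and the distributions can be cancelled in convolutions.

The functional equation behind Theorem B is easy to solve in a Banach space. After a shift it gives $\hat\nu_j=\hat\mu_je^{-Q_j/2}$, where $Q_j$ is a quadratic form, in general indefinite. The difficulty is that no Gaussian measure is given in advance. One must split $Q_j$ into two nonnegative forms, both of which are covariances of countably additive Gaussian measures on $X$. We construct such a splitting by observing the random variables through Gaussian noise, and we show that without finite cotype it may not exist.

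We use the following notation. Banach spaces are real and separable. The characteristic function of a distribution $\mu$ on $X$ is $\hat\mu(y)=\int e^{i\langle x,y\rangle}d\mu(x)$, $y\in X^*$. We write $E_x$ for the unit mass at $x$. A distribution $\gamma$ on $X$ is Gaussian if $\hat\gamma(y)=\exp\{i\langle x,y\rangle-A(y)/2\}$ for some $x\in X$ and a nonnegative quadratic form $A$. Such a form is called a {\it Gaussian covariance}. Gaussian distributions have finite moments, and a nonnegative quadratic form bounded above by a Gaussian covariance is itself a Gaussian covariance. The mean of a seminorm of a centred Gaussian vector is monotone in its covariance. For these facts see \cite[Chapter 3]{LT}.

Hilbert norms are denoted by $|\cdot|$, and the Hilbert--Schmidt norm by $\|\cdot\|_2$. Symmetric operators are ordered as quadratic forms. The letter $g$ stands for a standard Gaussian vector of the appropriate finite dimension, independent of everything else.

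The space $X$ has {\it finite cotype} if there are $q<\infty$ and $C_q$ such that
\begin{equation}\label{cotype}
\Big(\sum_{i=1}^k\|x_i\|^q\Big)^{1/q}\le C_q\,\E\Big\|\sum_{i=1}^k\pm x_i\Big\|
\end{equation}
for all $k$ and $x_i\in X$, with independent uniform signs. By the Maurey--Pisier theorem \cite{MP}, $X$ fails to have finite cotype if and only if for every $D$ there is a linear map $T:\ell_\infty^D\to X$ with $\|x\|_\infty\le\|Tx\|\le2\|x\|_\infty$.

\bigskip

\centerline{\bf 2. The main theorem}

\bigskip

Let $\xi_1,\dots,\xi_4$ and $\eta_1,\dots,\eta_4$ be two families of independent random variables with values in $X$ and distributions $\mu_j$ and $\nu_j$. Put
$$
L_1=\sum a_j\xi_j,\quad L_2=\sum b_j\xi_j,\quad M_1=\sum a_j\eta_j,\quad M_2=\sum b_j\eta_j.
$$

\begin{theorem}\label{th1}
Let $X$ be a real separable Banach space.

$(I)$ Suppose that $X$ has finite cotype. Let $a_j$ be real numbers and $b_j$ bounded operators on $X$ with ${\rm Ker}(a_ib_j-a_jb_i)=\{0\}$ for $i\ne j$. If the functions $\hat\mu_j$, $\hat\nu_j$ do not vanish and $(L_1,L_2)$ has the same distribution as $(M_1,M_2)$, then $(\ref{main})$ holds for $j=1,2,3,4$.

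$(II)$ Suppose that $X$ does not have finite cotype. Let $a_j$, $b_j$ be any real numbers with $a_ib_j\ne a_jb_i$ for $i\ne j$. Then there are $\mu_j$, $\nu_j$ with strictly positive characteristic functions such that $(L_1,L_2)$ has the same distribution as $(M_1,M_2)$, while $(\ref{main})$ holds for no $j$.
\end{theorem}

Part $(I)$ covers both types of linear forms considered in \cite{F}. The theorem rests on the following statement, proved in Sections 3 and 4.

\begin{proposition}\label{pr1}
A real separable Banach space $X$ has finite cotype if and only if, whenever distributions $\mu$, $\nu$ on $X$ and a real quadratic form $Q$ on $X^*$ satisfy
\begin{equation}\label{ratio}
\hat\nu(y)=\hat\mu(y)e^{-Q(y)/2},\quad y\in X^*,
\end{equation}
there is a Gaussian covariance $A$ with $|Q(y)|\le A(y)$ for all $y\in X^*$.
\end{proposition}

{\bf Proof of Theorem \ref{th1}}. $(I)$ Give $X^*$ the topology of uniform convergence on compact sets. Characteristic functions are continuous in this topology. By the Mackey--Arens theorem its continuous linear functionals are the elements of $X$. Hence the adjoint of an injective operator has dense range. Since $X^*$ is locally convex, we can write $\hat\nu_j/\hat\mu_j=e^{\psi_j}$ with $\psi_j$ continuous and $\psi_j(0)=0$. Then $\psi_j(-y)=\overline{\psi_j(y)}$ and
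$$
\sum_{j=1}^4\psi_j(a_jy+b_j^*z)=0,\quad y,z\in X^*.
$$
We take finite differences, as in \cite{F}. Replacing $(y,z)$ by $(y-b_i^*h,z+a_ih)$ leaves the argument of $\psi_i$ unchanged and adds $(a_ib_j-a_jb_i)^*h$ to the argument of $\psi_j$. Three such steps eliminate all functions but $\psi_j$. By density and continuity, all its differences of third order vanish. So $\psi_j$ is the sum of a continuous linear form and a continuous quadratic form. Its odd part is imaginary and its even part is real, whence
$$
\psi_j(y)=i\langle x_j,y\rangle-Q_j(y)/2,\quad x_j\in X.
$$
Proposition \ref{pr1}, applied to $\mu_j*E_{x_j}$ and $\nu_j$, gives a Gaussian covariance $A_j\ge|Q_j|$. As $0\le A_j+Q_j\le2A_j$, the form $A_j+Q_j$ is a Gaussian covariance too. Let $\gamma_j$ have mean $x_j$ and covariance $A_j+Q_j$, and let $\gamma_j'$ be centred with covariance $A_j$. Then (\ref{main}) holds.

$(II)$ In Section 4 we construct $\mu$, $\nu$ with strictly positive characteristic functions which satisfy (\ref{ratio}) and for which no Gaussian covariance dominates $|Q|$. Any three of the vectors $(a_j^2,a_jb_j,b_j^2)$ are linearly independent. So $\sum c_j(a_j^2,a_jb_j,b_j^2)=0$ with all $c_j\ne0$. Dilate $\mu$ and $\nu$ by $|c_j|^{1/2}$, and interchange them if $c_j<0$. This gives distributions with $\hat\nu_j=\hat\mu_je^{-c_jQ/2}$. Since $\sum c_jQ(a_jy+b_jz)=0$, the two random vectors have the same characteristic function. If (\ref{main}) held for some $j$, then $c_jQ$ would be a difference of two Gaussian covariances. Their sum would dominate $|c_jQ|$, a contradiction. $\Box$

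\begin{remark}
{\rm For four random processes with continuous paths on $[0,1]$ and real coefficients, the theorem says the following. For each $1\le p<\infty$ the Gaussian processes in (\ref{main}) can be chosen with paths in $L^p[0,1]$, but in general they cannot be chosen with continuous paths.}
\end{remark}

\bigskip

\centerline{\bf 3. Spaces of finite cotype}

\bigskip

We shall start from a quadratic majorant of $|Q|$ and improve it repeatedly. The intermediate majorants need not be Gaussian covariances, so we need a measure of size which is finite for all of them. For a bounded operator $u$ from a Hilbert space $H$ to $X$ and for $t>0$, put
$$
[u]_t=\sup_C\frac{\E\|uCg\|}{1+t\|C\|_2},
$$
where $C$ runs over all contractions $\R^m\to H$, $m\ge1$. Clearly $[u]_t\le\|u\|/t$. For finitely many operators $u_i$ we have
\begin{equation}\label{sub}
|v^*y|^2\le\sum_i|u_i^*y|^2\ \mbox{ for all }y\in X^*\quad\Longrightarrow\quad[v]_t\le\sum_i[u_i]_t.
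\end{equation}
Indeed, the map $(u_i^*y)_i\mapsto v^*y$ extends to a contraction, and taking adjoints gives $v=\sum u_iC_i$ with contractions $C_i$. In particular, $[u]_t$ depends only on the form $A(y)=|u^*y|^2$, and we also denote it by $[A]_t$.

The first lemma shows that a bounded random covariance with small mean produces a small vector.

\begin{lemma}\label{l1}
Let $X$ have finite cotype. There are numbers $\varepsilon_k\to0$, depending only on $X$, with the following property. Let $u:\R^n\to X$ be linear, let $r\ge0$, and let $D$ be a random symmetric matrix such that
\begin{equation}\label{D}
0\le D\le I,\quad \E D\le I/k,\quad \E\tr D\le r^2/k.
\end{equation}
Then $\E\|uD^{1/2}g\|\le\varepsilon_k[u]_t(1+rt)$ for all $t>0$.
\end{lemma}

{\bf Proof}. Fix $L\ge1$. Let $(D_i,g_i)$, $i=1,\dots,k$, be independent copies of $(D,g)$. Put
$$
S=\frac1L\sum_{i=1}^kD_i,\qquad V_i=(I+S)^{-1/2}D_i^{1/2}g_i.
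$$
Given the $D_i$, the vectors $V_i$ are independent and symmetric. Their sum is Gaussian with covariance $LB$, where $B=S(I+S)^{-1}$. We have $B\le I$ and $\E\tr B\le\E\tr S\le r^2$. The $V_i$ are identically distributed, so (\ref{cotype}) and H\"older's inequality give
$$
\E\|uV_1\|\le C_qk^{-1/q}\,\E\Big\|u\sum V_i\Big\|\le C_qk^{-1/q}\sqrt L\,[u]_t(1+rt).
$$
Put $F=\E[I-(I+S)^{-1/2}\,|\,D_1]$. Since $0\le I-(I+S)^{-1/2}\le S/2$, we have $0\le F\le I/L$. Moreover,
$$
D_1^{1/2}g_1=\E[V_1\,|\,D_1,g_1]+FD_1^{1/2}g_1.
$$
The matrix $LFD_1^{1/2}$ is a contraction whose Hilbert--Schmidt norm is at most $(\tr D_1)^{1/2}$. Therefore
$$
\E\|uD_1^{1/2}g_1\|\le\big(C_qk^{-1/q}\sqrt L+1/L\big)[u]_t(1+rt).
$$
It remains to take $L=k^{1/q}$. $\Box$

\medskip

The second lemma holds for every norm. Fix the constants
$$
\alpha=1/32,\quad s_0=\alpha/8,\quad\Lambda=32/\alpha,\quad\delta=(\alpha/12)^4.
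$$

\begin{lemma}\label{l2}
Let $\mu$, $\nu$ be distributions on $\R^n$ with $\hat\nu(\theta)=\hat\mu(\theta)e^{-\langle J\theta,\theta\rangle/2}$, where $-I\le J\le I$. Suppose that $\nu=p\nu^0+(1-p)\nu^1$ is a mixture of two distributions, where $p\ge1-\delta$ and $\nu^0$ is supported in the ball $\|x\|_*\le\rho$ of some norm on $\R^n$. Then there is a symmetric matrix $\Gamma$ such that
\begin{equation}\label{G1}
0\le\Gamma\le\Lambda I,\qquad J-\alpha I\le\Gamma\le{\rm Cov}\,\nu^0,
\end{equation}
and which has the following property. For every $k$ and every contraction $C:\R^m\to\R^n$ there is a random matrix $D$ satisfying $(\ref{D})$ with $r=\|C\|_2$, for which
\begin{equation}\label{G2}
\E\|\Gamma Cg\|_*\le\rho\sqrt{8k/s_0}+\sqrt2\,\Lambda\,\E\|D^{1/2}g\|_*.
\end{equation}
\end{lemma}

{\bf Proof}. 1. For a distribution $\sigma$ on $\R^n$ and $s>0$, let $\sigma_{s,y}$ be the distribution proportional to $e^{\langle y,x\rangle-s|x|^2/2}d\sigma(x)$. If $\zeta$ has distribution $\sigma$ and $B_s$ is an independent Brownian motion, this is the conditional distribution of $\zeta$ given $s\zeta+B_s=y$.

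Take $\sigma=\nu$ and $0<s\le s_0$, and let $f$ be the density of $s\zeta+B_s$. It is a mixture of shifts of the Gaussian density with covariance $sI$. Hence it extends to an entire function, and
$$
|f(y+i\theta)|=f(y)e^{|\theta|^2/2s}\,|\hat\nu_{s,y}(\theta)|.
$$
By the relation between $\hat\mu$ and $\hat\nu$, the same $f$ is a mixture of shifts of the Gaussian density with covariance $s(I+sJ)$. Hence
$$
|f(y+i\theta)|\le f(y)\exp\{\langle(I+sJ)^{-1}\theta,\theta\rangle/2s\}.
$$
Comparing the two formulas, we obtain
\begin{equation}\label{post}
|\hat\nu_{s,y}(\theta)|\le e^{-\langle J_s\theta,\theta\rangle/2},\qquad J_s=J(I+sJ)^{-1}.
\end{equation}
Note that $J-2sI\le J_s\le I$.

2. From now on $\zeta$ has distribution $\nu^0$, and $Y_s=s\zeta+B_s$. Let $m_s$ and $\Sigma_s$ be the mean and the covariance matrix of $\nu^0_{s,Y_s}$. Then $\|m_s\|_*\le\rho$ and $\E\Sigma_s\le{\rm Cov}\,\nu^0$. We use the filtering formula for a bounded signal: $m_s$ is a continuous martingale and $dm_s=\Sigma_s\,dW_s$, where $W_s=Y_s-\int_0^sm_r\,dr$ is a Brownian motion in the filtration of $Y$ (see \cite[Chapter 8]{LS}).

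By Bayes' formula, $\nu_{s,y}=w(y)\nu^0_{s,y}+(1-w(y))\nu^1_{s,y}$, where $0\le w\le1$ and $wf/p$ is the density of $Y_s$. Thus $\int wf=p$, and
$$
\E(1-w(Y_s))=\frac1p\int w(1-w)f\le\frac{p-p^2}p\le\delta.
$$
So the event $\Omega_s=\{1-w(Y_s)\le\sqrt\delta\}$ has probability at least $1-\sqrt\delta$.

Let $e$ be a unit vector, and put $\tau=\delta^{1/8}$. On $\Omega_s$, inequality (\ref{post}) gives
$$
1-\frac{\tau^2}2\langle\Sigma_se,e\rangle\le|\hat\nu^0_{s,Y_s}(\tau e)|\le e^{-\tau^2\langle J_se,e\rangle/2}+2\sqrt\delta.
$$
If $\langle J_se,e\rangle\ge0$, we use $e^{-x}\le1-x+x^2/2$ and get
$$
\langle\Sigma_se,e\rangle\ge\langle J_se,e\rangle-\tau^2/4-4\sqrt\delta/\tau^2.
$$
If $\langle J_se,e\rangle<0$, this is obvious. Consequently, on $\Omega_s$,
\begin{equation}\label{Sig}
\Sigma_s\ge J-(2s_0+5\delta^{1/4})I=J-\tfrac23\alpha I.
\end{equation}

The function $\varphi(x)=\Lambda x/(\Lambda+x)=\Lambda-\Lambda^2/(\Lambda+x)$ is operator monotone on $(-\Lambda,\infty)$. On $[-2,1]$ it satisfies $\varphi(x)\ge x-8/\Lambda=x-\alpha/4$. Put
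$$
N_s=\varphi(\Sigma_s),\qquad\Gamma_s=\E N_s,\qquad\Gamma=\frac1{s_0}\int_0^{s_0}\Gamma_s\,ds.
$$
Then $0\le N_s\le\Lambda I$, $N_s\le\Sigma_s$ and $N_s^2\le\Sigma_s^2$. By (\ref{Sig}), $N_s\ge J-\frac{11}{12}\alpha I$ on $\Omega_s$. Outside $\Omega_s$ we have $N_s\ge0\ge J-I$. As $\sqrt\delta\le\alpha/12$, it follows that $\Gamma_s\ge J-\alpha I$. This proves (\ref{G1}).

3. Take $k$ independent copies $(m^i_s,\Sigma^i_s,N^i_s)$ of these processes. Put
$$
\bar N_s=\frac1k\sum_{i=1}^kN^i_s,\quad Z_s=\Gamma_s-\bar N_s,\quad D=\frac1{s_0\Lambda^2}\int_0^{s_0}Z_sCC^*Z_s\,ds.
$$
We have $Z_s^2\le\Lambda^2I$ and, by independence, $\E Z_s^2\le\Lambda^2I/k$. Since $Z_sCC^*Z_s\le Z_s^2$ and $\tr(Z_sCC^*Z_s)=\tr(C^*Z_s^2C)$, the matrix $D$ satisfies (\ref{D}) with $r=\|C\|_2$.

With one more independent Brownian motion $W'$ in $\R^m$, form the martingale
$$
U_s=\sqrt{2/k}\,\sum_{i=1}^k(m^i_s-m^i_0)+\sqrt2\int_0^sZ_rC\,dW'_r.
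$$
Conditionally on the $k$ copies, the last term is Gaussian. Therefore
\begin{equation}\label{up}
\E\|U_{s_0}\|_*\le\rho\sqrt{8k}+\sqrt{2s_0}\,\Lambda\,\E\|D^{1/2}g\|_*.
\end{equation}
The quadratic variation of $U$ has density
$$
\frac2k\sum_{i=1}^k(\Sigma^i_s)^2+2Z_sCC^*Z_s\ \ge\ 2\bar N_sCC^*\bar N_s+2Z_sCC^*Z_s\ \ge\ \Gamma_sCC^*\Gamma_s=:G_s.
$$
Here we used $\bar N_s^2\le\frac1k\sum(N^i_s)^2$ and $\Gamma_s=\bar N_s+Z_s$. The matrix $G_s$ is not random and is continuous in $s$.

Let $h$ be a smooth convex function with bounded first and second derivatives. Put $h_s(x)=\E h\big(x+(\int_s^{s_0}G_r\,dr)^{1/2}g\big)$. This function is convex in $x$, and $\partial_sh_s=-\frac12\tr(G_s\nabla^2h_s)$. By It\^o's formula $h_s(U_s)$ is a submartingale, so $\E h(U_{s_0})\ge h_0(0)$. Such functions $h$ approximate $\|\cdot\|_*$ uniformly. Also, $\int_0^{s_0}G_s\,ds\ge s_0\Gamma CC^*\Gamma$ by Jensen's inequality. Hence
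$$
\E\|U_{s_0}\|_*\ge\sqrt{s_0}\,\E\|\Gamma Cg\|_*.
$$
Together with (\ref{up}) this proves (\ref{G2}). $\Box$

\medskip

{\bf Proof of Proposition \ref{pr1} for spaces of finite cotype}. The finite-dimensional case is trivial, so let $\dim X=\infty$.

1. {\it The first majorant.} Choose a ball $\|x\|\le\rho$ which has measure at least $1-\delta$ for both $\mu$ and $\nu$. Let $\mu^0$, $\nu^0$ be these distributions conditioned on the ball, and let $V_\mu(y)$, $V_\nu(y)$ be the variances of $\langle x,y\rangle$ under $\mu^0$, $\nu^0$. If $V_\nu(y)\le1$, then
$$
e^{-Q(y)/2}\ge|\hat\nu(y)|\ge1/2-2\delta\ge1/4,
$$
and so $Q(y)\le3$. By homogeneity $Q\le3V_\nu$, and in the same way $-Q\le3V_\mu$. Take vectors $x_i$ with dense linear span and $\sum\|x_i\|^2<\infty$. The form
$$
R(y)=3V_\mu(y)+3V_\nu(y)+\sum_i\langle x_i,y\rangle^2
$$
is positive definite and dominates $|Q|$. By dominated convergence, $R(y_n)\to0$ whenever $y_n\to0$ in the weak$^*$ topology.

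Let $A$ be a quadratic form with $0\le A\le R$, and let $H$ be the Hilbert space obtained from $(X^*,A)$ by factoring out the null vectors and completing. The natural map $X^*\to H$ is weak$^*$ sequentially continuous. As $X$ is separable, it is the adjoint of a bounded operator $u:H\to X$. Thus $A(y)=|u^*y|^2$, and $[A]_t$ is defined and finite. Fix a sequence $z_i$ which is weak$^*$ dense in the unit ball of $X^*$. Every $y\in X^*$ is a limit, in the norm $R^{1/2}$, of linear combinations of the $z_i$.

2. {\it The improvement.} Let ${\cal A}$ be the set of positive definite quadratic forms $A$ with $|Q|\le A\le R$. We claim that there is a constant $c$ such that for each $A\in{\cal A}$ one can find $A'\in{\cal A}$ with
\begin{equation}\label{step}
[A']_t\le c+\tfrac12[A]_t\quad\mbox{for all }t>0.
\end{equation}

Let $u$ and $H$ correspond to $A$. Then $Q(y)=\langle Ju^*y,u^*y\rangle$ with $-I\le J\le I$. Orthogonalising the $z_i$ with respect to $A$, we obtain $y_i\in X^*$ with the same linear span such that the vectors $e_i=u^*y_i$ form an orthonormal basis of $H$. Identify $\R^n$ with the span of $e_1,\dots,e_n$, and let $P_n$ be the orthogonal projection onto it. Put
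$$
\pi_nx=(\langle x,y_i\rangle)_{i\le n},\qquad\|z\|_n=\inf\{\|x\|:\pi_nx=z\}.
$$
Then $\pi_nu=P_n$, so $\|z\|_n\le\|uz\|$ for $z\in\R^n$. Also $\|P_lz\|_l\le\|z\|_n$ for $l\le n$, and $\|\pi_nx\|_n$ increases to $\|x\|$.

Apply Lemma \ref{l2} to the images of $\mu$, $\nu$, $\nu^0$ under $\pi_n$, with the matrix $P_nJP_n$ and the norm $\|\cdot\|_n$. Denote the resulting matrix by $\Gamma^{(n)}$ and extend it by zero to $H$. Along a subsequence, $\Gamma^{(n)}$ converges in the weak operator topology to some $\Gamma$. By (\ref{G1}) and density,
\begin{equation}\label{lim}
\Gamma\ge0,\quad\Gamma\ge J-\alpha I,\quad\langle\Gamma u^*y,u^*y\rangle\le V_\nu(y),\quad y\in X^*.
\end{equation}

Let $C:\R^m\to H$ be a contraction. Use (\ref{G2}) for $P_nC$, bound $\|D^{1/2}g\|_n$ by $\|uD^{1/2}g\|$, and apply Lemma \ref{l1}. For $l\le n$ this gives
$$
\E\|P_l\Gamma^{(n)}Cg\|_l\le\rho\sqrt{8k/s_0}+\sqrt2\,\Lambda\varepsilon_k[u]_t(1+t\|C\|_2).
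$$
Observe that cotype was used in $X$ itself and not in its quotients. Let $n\to\infty$ along the subsequence, and then let $l\to\infty$. The left-hand side tends to $\E\|u\Gamma Cg\|$. Hence
\begin{equation}\label{uG}
[u\Gamma]_t\le\rho\sqrt{8k/s_0}+\sqrt2\,\Lambda\varepsilon_k[u]_t.
\end{equation}

Interchanging $\mu$ and $\nu$, we get an operator $\Gamma'$ which satisfies (\ref{uG}), and satisfies (\ref{lim}) with $-J$ and $V_\mu$. Define
$$
A'(y)=\langle(\Gamma+\Gamma'+\alpha I)u^*y,u^*y\rangle.
$$
This form is positive definite, and $|Q|\le A'\le V_\mu+V_\nu+\alpha R\le R$. So $A'\in{\cal A}$. The inequality $x\le x^2/\alpha+\alpha/4$ yields $\Gamma+\Gamma'+\alpha I\le(\Gamma^2+\Gamma'^2)/\alpha+2\alpha I$. Since $\sqrt{2\alpha}=1/4$, property (\ref{sub}) gives
$$
[A']_t\le\alpha^{-1/2}\big([u\Gamma]_t+[u\Gamma']_t\big)+\tfrac14[u]_t.
$$
Fix $k$ so large that $2\sqrt2\,\alpha^{-1/2}\Lambda\varepsilon_k\le1/4$. Then (\ref{uG}) implies (\ref{step}) with $c=2\rho\sqrt{8k/(\alpha s_0)}$.

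3. {\it The limit.} Put $A_0=R$ and $A_{n+1}=A_n'$. Then $[A_n]_t\le2c+2^{-n}[R]_t$ for every $t>0$. Let $A$ be a cluster point of this sequence in the topology of pointwise convergence. It is a quadratic form with $|Q|\le A\le R$.

Fix $m$. For a nonnegative form $B$, let $\omega_m(B)$ be the mean of the $\ell_\infty$ norm of a centred Gaussian vector whose covariance is the Gram matrix of $z_1,\dots,z_m$ with respect to $B$. Let $u_n$ correspond to $A_n$. In the definition of $[u_n]_t$, take for $C$ an isometry onto the span of $u_n^*z_1,\dots,u_n^*z_m$. We find
$$
\omega_m(A_n)\le(2c+2^{-n}[R]_t)(1+t\sqrt m).
$$
Letting first $n\to\infty$ and then $t\to0$, we obtain $\omega_m(A)\le2c$ for all $m$.

Now let $u$ and $H$ correspond to $A$. Take an orthonormal basis $e_i$ of $H$ and independent standard normal variables $g_i$. The sums $S_n=\sum_{i\le n}g_iue_i$ have covariance at most $A$, and therefore $\E\|S_n\|\le2c$. Suppose that $S_n$ is not a Cauchy sequence in $L^1(X)$. Then for some $\varepsilon>0$ the series has infinitely many disjoint blocks with mean norm at least $\varepsilon$. Inequality (\ref{cotype}) applied to $l$ of them gives $\varepsilon l^{1/q}\le2cC_q$, which is impossible for large $l$. So $S_n$ converges, and the limit is a Gaussian vector in $X$ with covariance $A$. $\Box$

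\bigskip

\centerline{\bf 4. Spaces without finite cotype}

\bigskip

The example is built from the quadratic form of a Hadamard matrix. This form is very small on sparse vectors, although each of its quadratic majorants has large trace. In this section $z\cdot w=\sum z_iw_i$, also for complex vectors.

\begin{lemma}\label{l3}
Let $0<\varepsilon<1$, and let $K\ge8/\varepsilon$ be an even integer. There are $d\ge4$ and a symmetric orthogonal $d\times d$ matrix $U$ with the following property. For every sufficiently large integer $n$ there are distributions $\lambda_+$, $\lambda_-$ on $\R^d$ with strictly positive characteristic functions such that
$$
\hat\lambda_+(y)=\hat\lambda_-(y)e^{-ny\cdot Uy},\qquad\lambda_\pm\{\|x\|_\infty>4Kn\}\le e^{-nK^2/(2\varepsilon)}.
$$
\end{lemma}

{\bf Proof}. Put
$$
r=K/\varepsilon,\quad R=16Kr/\varepsilon,\quad\kappa=\varepsilon/(24R^2),\quad m=R^2+1/(2\kappa).
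$$
Let $d$ be a power of $2$ with $\varepsilon\sqrt d\ge2m$. Let $U$ be the normalised Sylvester--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Consider the entire functions
$$
F_\pm(z)=\prod_{i=1}^d(\cosh z_i)^K\exp\Big\{\varepsilon z\cdot z-\kappa(z\cdot z)^2\pm\tfrac12z\cdot Uz\Big\}.
$$
They are positive on $\R^d$. Put $\Psi_\pm=\log F_\pm$ near $\R^d$. In steps 1--3 we omit the sign.

1. We show that
\begin{equation}\label{ridge}
|F(w+iy)|\le F(w)e^{-\varepsilon|y|^2/4},\quad w,y\in\R^d,\ |w|\le R.
\end{equation}
Write $y=y'+y''$, where $y'$ consists of the coordinates for which $|w_i|\le1$ and $|y_i|\le1$. The identity $|\cosh(w_i+iy_i)|^2=\cosh^2w_i-\sin^2y_i$ shows that the ratio $|\cosh(w_i+iy_i)|/\cosh w_i$ is at most $1$ for all coordinates, and at most $e^{-y_i^2/8}$ for those of $y'$. For $z=w+iy$ we also have ${\rm Re}\,(z\cdot z)^2\ge|w|^4+|y|^4-6|w|^2|y|^2$. Hence
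$$
\log\frac{|F(w+iy)|}{F(w)}\le-\frac{|y'|^2}\varepsilon-\frac{3\varepsilon}4|y|^2-\kappa|y|^4+\frac12|y\cdot Uy|.
$$
If $\kappa|y|^2\ge1/2$, the last term is at most $\kappa|y|^4$, and (\ref{ridge}) follows. Otherwise $y''$ has at most $m$ nonzero coordinates. Then
$$
\frac12|y\cdot Uy|\le\frac12|y''\cdot Uy''|+|y'||y|\le\frac m{2\sqrt d}|y|^2+\frac{|y'|^2}\varepsilon+\frac\varepsilon4|y|^2,
$$
and (\ref{ridge}) follows from the choice of $d$.

2. Define
\begin{equation}\label{dens}
p(x)=(2\pi)^{-d}\int_{\R^d}F(w+iy)^ne^{-(w+iy)\cdot x}dy.
\end{equation}
By (\ref{ridge}) and Cauchy's theorem, this does not depend on $w$ for $|w|\le R$. Since $F(iy)$ is real and even, $p$ is real. For $n\ge1/\varepsilon$, estimate (\ref{ridge}) gives
\begin{equation}\label{cher}
|p(x)|\le e^{n\Psi(w)-w\cdot x},\quad|w|\le R.
\end{equation}
Put $\beta=e^{-nKr}=e^{-nK^2/\varepsilon}$. We have $\Psi(w)\le K|w|^2$. Taking $w=rx/|x|$ in (\ref{cher}), we get
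\begin{equation}\label{far}
|p(x)|\le e^{-r|x|/2}\le\beta e^{-|x|},\quad|x|\ge2nKr.
\end{equation}
So $p$ is integrable, its Fourier transform is $F(iy)^n\ge0$, and $\int p=1$. For a coordinate vector $e_i$ we have
$$
\Psi(\pm re_i)\le Kr+\varepsilon r^2+r^2/(2\sqrt d)\le3Kr.
$$
By (\ref{cher}), $|p(x)|\le\beta$ whenever $\|x\|_\infty>4Kn$. Together with (\ref{far}) this yields, as $n\to\infty$,
\begin{equation}\label{tail}
\int_{\|x\|_\infty>4Kn}|p(x)|\,dx=O(n^d\beta).
\end{equation}

3. We show that $p(x)>0$ for $|x|\le2nKr$ when $n$ is large. Expanding (\ref{ridge}) at $y=0$, we see that $\nabla^2\Psi(w)\ge\varepsilon I/2$ for $|w|\le R$. Since $\Psi$ and its gradient vanish at $0$, we have $\Psi(w)\ge\varepsilon|w|^2/4$ there. Write $x=nv$, where $|v|\le2Kr=\varepsilon R/8$. The function $\Psi(w)-w\cdot v$ vanishes at $0$ and is positive on the sphere $|w|=R$. So $\nabla\Psi(w)=v$ at some interior point $w$. With this $w$ in (\ref{dens}), $p(x)$ is a positive multiple of
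$$
\int_{\R^d}\Big(\frac{F(w+iy/\sqrt n)}{F(w)}\Big)^ne^{-i\sqrt n\,y\cdot\nabla\Psi(w)}dy.
$$
The integrand is bounded in modulus by $e^{-\varepsilon|y|^2/4}$. For each $y$ it converges to $\exp\{-y\cdot\nabla^2\Psi(w)y/2\}$, uniformly in $|w|\le R$. Hence the integral converges uniformly to $(2\pi)^{d/2}(\det\nabla^2\Psi(w))^{-1/2}$, which is bounded away from zero. This proves the assertion. In view of (\ref{far}), for large $n$ we have
\begin{equation}\label{neg}
p(x)\ge-\beta e^{-|x|},\quad x\in\R^d.
\end{equation}

4. It remains to remove the negative parts of $p_\pm$. Let $h_\pm$ be the convolution of $e^{-|x|}$ with the centred Gaussian distribution with covariance $n(I\pm U)$. The Fourier transforms of $h_+$ and $h_-$ are strictly positive, and the first is the second times $e^{-ny\cdot Uy}$. The transforms of $p_+$ and $p_-$ are related in the same way. By Jensen's inequality, $h_\pm(x)\ge e^{-|x|-\sqrt{2nd}}$. So by (\ref{neg}) the functions
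$$
p_\pm+\beta e^{\sqrt{2nd}}h_\pm
$$
are nonnegative. They have the same integral, which exceeds $1$. Dividing by it, we obtain the densities of $\lambda_\pm$. By (\ref{tail}), the mass outside the cube is $O(\beta(n^d+e^{\sqrt{2nd}}))$. This is at most $\beta^{1/2}$ for large $n$. $\Box$

\begin{lemma}\label{l4}
There is an absolute constant $c_0>0$ with the following property. For each $0<\varepsilon<1$ there are $D$, a quadratic form $Q$, and distributions $\mu$, $\nu$ on $\R^D$ with strictly positive characteristic functions which satisfy $(\ref{ratio})$, such that

$(i)$ $\mu$ and $\nu$ give mass at least $1-\varepsilon$ to the cube $\|x\|_\infty\le1$;

$(ii)$ every centred Gaussian vector $G$ with covariance $A\ge|Q|$ satisfies $\E\|G\|_\infty\ge c_0/\sqrt\varepsilon$.
\end{lemma}

{\bf Proof}. In the notation of Lemma \ref{l3}, put $N=\lceil e^{nK^2/(4\varepsilon)}\rceil$ and $D=Nd$. Let $\mu$ and $\nu$ be the images of $\lambda_-^{\otimes N}$ and $\lambda_+^{\otimes N}$ under $x\mapsto x/(4Kn)$. For large $n$, the union bound gives $(i)$. Relation (\ref{ratio}) holds with $Q(y)=\sigma y\cdot\tilde Uy$, where $\sigma=1/(8K^2n)$ and $\tilde U$ is the direct sum of $N$ copies of $U$.

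Let $A\ge|Q|$. Choose a maximal set $S\subset\{1,\dots,D\}$ such that $A(e_i-e_j)>\sigma/4$ for distinct $i,j\in S$. We claim that $|S|>D/4$. For each $i\notin S$ choose $j(i)\in S$ with $A(e_i-e_{j(i)})\le\sigma/4$. Let $T$ be the matrix with columns $e_i-e_{j(i)}$, and let $V$ be its range. Then $T^*T\ge I$. So $\dim V=D-|S|$ and $TT^*\ge P_V$, where $P_V$ is the orthogonal projection onto $V$. The intersections of $V$ with the two eigenspaces of $\tilde U$ are orthogonal and have total dimension at least $D-2|S|$. On each of them $A(y)\ge\sigma|y|^2$. Identifying $A$ with its matrix, we obtain
$$
\sigma(D-2|S|)\le\tr(AP_V)\le\tr(T^*AT)\le\sigma D/4.
$$
This proves the claim. In particular, $|S|\ge N$.

Sudakov's inequality \cite[Theorem 3.18]{LT} states that the maximum of $N$ centred jointly Gaussian variables with pairwise $L^2$ distances at least $b$ has mean at least $c_1b\sqrt{\log N}$, where $c_1>0$ is absolute. Here $b=\sqrt\sigma/2$ and $\sigma\log N\ge1/(32\varepsilon)$, which gives $(ii)$. $\Box$

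\medskip

{\bf Proof of Proposition \ref{pr1} for spaces without finite cotype}. We construct by induction distributions $\mu^{(j)}$, $\nu^{(j)}$ on $\R^{D_j}$, related by (\ref{ratio}) with a form $Q_j$, and operators $T_j:\ell_\infty^{D_j}\to X$ and $S_j:X\to\ell_\infty^{D_j}$.

Suppose that this has been done for $i<j$. Choose a centred Gaussian vector $G_j$ in a finite-dimensional subspace of $X$ whose covariance dominates $|\sum_{i<j}Q_i(T_i^*y)|$. Apply Lemma \ref{l4} with a small $\varepsilon$ and dilate by $2^{-j}$. We get $\mu^{(j)}$, $\nu^{(j)}$ which give mass at least $1-2^{-j}$ to the cube $\|x\|_\infty\le2^{-j}$, and such that
\begin{equation}\label{big}
\E\|G'\|_\infty\ge j+\E\|G_j\|
\end{equation}
for every centred Gaussian vector $G'$ whose covariance dominates $|Q_j|$. The subspace $\bigcap_{i<j}{\rm Ker}\,S_i$ has finite codimension, so it does not have finite cotype. By the Maurey--Pisier theorem there is an operator $T_j$ with values in this subspace such that $\|x\|_\infty\le\|T_jx\|\le2\|x\|_\infty$. Extending the coordinates of $T_j^{-1}$ by the Hahn--Banach theorem, we get $S_j$ with $\|S_j\|\le1$ and $S_jT_j=I$.

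Let $\zeta_j$ be independent with distributions $\mu^{(j)}$. By the Borel--Cantelli lemma, $\sum T_j\zeta_j$ converges almost surely. Let $\mu$ be the distribution of the sum. Its characteristic function $\prod\hat\mu^{(j)}(T_j^*y)$ is strictly positive, because the factors are positive and $1-\hat\mu^{(j)}(T_j^*y)=O(2^{-j})$. Define $\nu$ in the same way. Then (\ref{ratio}) holds with $Q(y)=\sum_jQ_j(T_j^*y)$.

Suppose that the covariance of a centred Gaussian vector $G$ in $X$ dominates $|Q|$. Take $G$ independent of the $G_j$. Since $S_jT_i=0$ for $i>j$, we have
$$
Q_j(z)=Q(S_j^*z)-\sum_{i<j}Q_i(T_i^*S_j^*z).
$$
So the covariance of $S_j(G+G_j)$ dominates $|Q_j|$. By (\ref{big}), $\E\|G\|\ge j$ for all $j$, which is impossible. This completes the proofs of Proposition \ref{pr1} and Theorem \ref{th1}. $\Box$

\bigskip

\centerline{\bf 5. C.R.~Rao's theorem for Polish Abelian groups}

\bigskip

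A Polish Abelian group may have no nontrivial continuous characters; $L^p[0,1]$ with $0<p<1$ is an example. So the hypothesis of Theorem A needs a substitute. Call a distribution $\mu$ {\it cancellable} if $\mu*\sigma=0$ implies $\sigma=0$ for every finite signed Borel measure $\sigma$. On a Banach space or a locally compact Abelian group, a distribution with nonvanishing characteristic function is cancellable. On any Polish Abelian group, compound Poisson distributions and distributions with an atom of mass greater than $1/2$ are cancellable, since they are invertible in the algebra of measures.

\begin{theorem}\label{th2}
Let $X$ be a Polish Abelian group. Let $b_1,b_2,b_3$ be continuous endomorphisms of $X$ such that $b_i-b_j$ is a topological automorphism for $i\ne j$. Let $\xi_1,\xi_2,\xi_3$ be independent random variables with cancellable distributions $\mu_j$, and let $\eta_1,\eta_2,\eta_3$ be independent with arbitrary distributions $\nu_j$. If $(\sum\xi_j,\sum b_j\xi_j)$ and $(\sum\eta_j,\sum b_j\eta_j)$ have the same distribution, then each $\nu_j$ is a shift of $\mu_j$.
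\end{theorem}

{\bf Proof}. Apply the map
$$
(x,x')\mapsto\big((b_3-b_2)^{-1}(x'-b_2x),\ (b_3-b_1)^{-1}(x'-b_1x)\big)
$$
to both vectors. After replacing the first two variables of each family by their images under automorphisms, we may assume that $(\xi_1+\xi_3,\xi_2+\xi_3)$ and $(\eta_1+\eta_3,\eta_2+\eta_3)$ have the same distribution. Then $\nu_j*\nu_3=\mu_j*\mu_3$ for $j=1,2$. A factor of a cancellable distribution is cancellable, so all $\nu_j$ are cancellable.

Fix $k$. For $S\subset\{1,\dots,k\}$ let $x^S\in X^k$ have coordinates $x$ on $S$ and $0$ elsewhere. Let $\mu^S$ be the image of $\mu$ under $x\mapsto x^S$. If $\mu$ is cancellable, so is $\mu^S$. Indeed, for nonempty $S$ an automorphism of $X^k$ reduces this to $S=\{1\}$. In that case $\mu^S*\sigma=0$ gives $\mu*\sigma(\cdot\times B)=0$ for all Borel sets $B\subset X^{k-1}$, whence $\sigma=0$.

The cancellable distributions on $X^k$ form a commutative semigroup with cancellation, which embeds in its group of fractions. In this group put $f_j^S=\nu_j^S/\mu_j^S$. For disjoint $S$, $T$ apply the homomorphism $(x,x')\mapsto x^S+(x')^T$ to our equality of distributions. We obtain
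$$
f_1^Sf_2^Tf_3^{S\cup T}=1.
$$
Taking one of the sets empty gives $f_1^S=f_2^S=(f_3^S)^{-1}$. Therefore $f_3^{S\cup T}=f_3^Sf_3^T$. So $f_3^{\{1,\dots,k\}}=\prod_if_3^{\{i\}}$, that is,
\begin{equation}\label{exch}
\nu_3^{\{1,\dots,k\}}*\mu_3^{\otimes k}=\mu_3^{\{1,\dots,k\}}*\nu_3^{\otimes k}.
\end{equation}

Let $\xi,\xi^1,\xi^2,\dots$ have distribution $\mu_3$ and $\eta,\eta^1,\eta^2,\dots$ have distribution $\nu_3$, all independent. Since $k$ in (\ref{exch}) is arbitrary, the sequences $(\eta+\xi^i)$ and $(\xi+\eta^i)$ have the same distribution. By the law of large numbers, their empirical measures converge weakly almost surely to $\mu_3*E_\eta$ and $\nu_3*E_\xi$. So these two random measures have the same distribution.

Let $F$ be a $\sigma$-compact set with $\mu_3(F)=1$. The set $\{\nu_3*E_x:x\in F\}$ is $\sigma$-compact and almost surely contains the second random measure. Hence it almost surely contains the first, and $\nu_3=\mu_3*E_x$ for some $x\in X$. Cancelling $\mu_3$ in $\nu_j*\nu_3=\mu_j*\mu_3$, we get $\nu_j=\mu_j*E_{-x}$ for $j=1,2$. $\Box$

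\bigskip

\centerline{\bf 6. Comments}

\bigskip

In spaces of type 2, and in particular in Hilbert spaces, Proposition \ref{pr1} follows from step 1 of its proof alone. In such spaces the covariance of every random vector with a finite second moment is a Gaussian covariance (see \cite[Chapter 9]{LT}), and so one may take $A=R$. That property characterises type 2. It fails, for instance, in $L^p[0,1]$ for $1\le p<2$, and the rest of Section 3 replaces it.

Several ideas in the proofs have earlier sources. The process $\nu^0_{s,Y_s}$ of Lemma \ref{l2} is a form of R.~Eldan's stochastic localization \cite{E}. Its martingale was compared with a Gaussian vector by R.~Eldan and J.~Lehec \cite{EL} in order to estimate norms of log-concave vectors. The convexity argument in step 3 of that lemma is classical; see B.~Hajek \cite{H}. Our distributions need not be log-concave, and the information on their conditional covariances comes from (\ref{post}). Lemma \ref{l1} is a matrix version of the argument by which B.~Maurey and G.~Pisier \cite{MP} compare Gaussian and Rademacher sums under finite cotype.

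A different splitting problem was studied by N.~Kalton, S.V.~Konyagin and L.~Vesel\'y \cite{KKV}. They showed that a continuous quadratic form can be a difference of continuous convex functions without being a difference of nonnegative continuous quadratic forms. The functions $\Psi_\pm$ of Lemma \ref{l3}, which are convex on a large ball and differ by a quadratic form, exploit a related phenomenon.

The three-variable theorem of \cite{F} requires only that the endomorphisms $b_i-b_j$ be injective. Theorem \ref{th2} requires them to be invertible, so it does not contain that result. We have not treated four variables on Polish Abelian groups other than Banach spaces.

\end{document}
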